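# OPTIMIZING THE SMOOTHED BOOTSTRAP FOR ALL LINEAR FUNCTIONALS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (1995) showed that a rescaled smoothed bootstrap can estimate a linear functional with smaller mean squared error than the unsmoothed bootstrap, if the smoothing is tuned to both the functional and the unknown distribution. We remove both dependences. For densities on the $d$-dimensional cube that are bounded below and lie in a Sobolev ball of integer order $s>d/2$, we construct one resampling distribution that improves on the unsmoothed bootstrap for every density in the class and every nonconstant square integrable functional. This holds beyond a sample size depending only on the class. For each functional the improvement is within a constant factor of the largest that any estimator can guarantee. For rearrangement invariant classes, which impose no smoothness, we find the best simultaneous improvement exactly, at every sample size. If the sample size may depend on the distribution, any fixed number of observations can be saved for all functionals, provided a chi-squared divergence from a reference distribution is finite.

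*Key words and phrases*: Bootstrap, deficiency, linear functional, mean squared error, plug-in property, rescaling, second-order minimaxity, smoothing.

## 1. Introduction

Whether the bootstrap should resample from the empirical distribution or from a smoothed version of it has been debated since Efron (1979); see De Angelis and Young (1992) for a review. Let $X_1,\dots,X_n$ be a random sample from $F$, with empirical distribution $F_n$, and consider a global functional $\alpha(F)=\int a\,dF$. We write $Fa$ for this integral and $v_F(a)$ for the variance of $a(X_1)$. The unsmoothed estimator $\alpha(F_n)$ has mean squared error (MSE) $v_F(a)/n$, so the gain of a competitor $S$ is

$$\Delta(S;F,a)=v_F(a)-nE_F\{S-\alpha(F)\}^2. \tag{1.1}$$

Extending Silverman and Young (1987), Wang (1995) resampled from the law of

$$\bar X+(1+|b|h^2)^{-\operatorname{sgn}(b)/2}(X^*-\bar X+h\varepsilon), \tag{1.2}$$

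where $X^*\sim F_n$ and $\varepsilon$ is drawn from a kernel. His Theorem 2.1 asserts that, for a four times differentiable $a$ and under a nondegeneracy condition, some $h$ and $b$ give a positive gain. These values depend on both $F$ and $a$, and he points out that the result gives no prescription valid for all densities. Nor can (1.2) improve every functional, since it always estimates the mean by $\bar X$. (The case $a(x)=x$ also shows that his condition needs amending: replacing $\bar X$ by its expectation alters the second-order term.)

Later work follows two lines. In the first, the target is fixed in advance. For the distribution function, Golubev and Levit (1996) developed a second-order minimax theory for the gains found by Reiss (1981) and Falk (1983), and Levit (1990) showed that a wide range of rates of improvement can occur in other problems. In the second, one density estimate serves many functionals, but is only required to match $F_n$ to first order. This is the plug-in property of Bickel and Ritov (2003); see also Giné and Nickl (2008). The closest simultaneous result known to us concerns regression, where one smoothing spline is minimax among linear estimators for every linear functional (Speckman (1979), Li (1982)). We borrow its quadratic penalty. That theorem relies on an error covariance that does not vary with the unknown function. Here the covariance varies with $F$, and smoothing can increase a variance.

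We call a probability distribution computed from the sample a *rule* if it does not depend on $a$. Section 2 shows that, over a Sobolev class of densities bounded below, one rule has a positive gain for all nonconstant functionals, of the best possible order for each. It also shows that smoothers of the type (1.2), with a fixed centre and a random bandwidth, improve all functionals on a class of perturbed normal distributions. Section 3 dispenses with smoothness. Sections 4 and 5 examine the Sobolev rule for local linear functionals and for density estimation.

Each rule uses a fixed reference distribution $G$. For a continuous $G$ on the line we transform the data by $x\mapsto G(x)$, and in higher dimensions we transform each coordinate. Thus, except in Theorem 2.2, the sample space is the unit cube in $\mathbb R^d$, $G$ is uniform, and $f$ is the density of $F$. The divergence $\chi^2(G,F)$ is the least $R$ such that

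$$(Ga-Fa)^2\le R\,v_F(a) \tag{1.3}$$

for all bounded $a$. It equals $F(dG/dF)^2-1$ if $G\ll F$ and is infinite otherwise. When it is finite, (1.3) holds for all $a\in L^2(F)$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2=L^2(G)$. For an integer $s>d/2$, equip the Sobolev space $H^s$ with the norm $\|\phi\|_s^2=\|\phi\|^2+|\phi|_s^2$, where $|\phi|_s^2=\sum_{|\gamma|=s}\|D^\gamma\phi\|^2$. For a smoothing parameter $\tau>0$ and a rescaling parameter $b\ge0$ put

$$B(\phi,\psi)=\sum_{|\gamma|=s}\langle D^\gamma\phi,D^\gamma\psi\rangle+b\operatorname{cov}_G(\phi,\psi),\qquad [\phi,\psi]=\langle\phi,\psi\rangle+\tau B(\phi,\psi),$$

and $[\phi]=[\phi,\phi]^{1/2}$. Define $\hat f\in H^s$ by

$$[\hat f,\psi]=F_n\psi\quad\text{for all }\psi\in H^s. \tag{1.4}$$

Taking $\psi=1$ shows that $\hat f$ integrates to one. Our rule $\tilde F$ has density $\tilde f=\hat f$ if $\hat f\ge0$ everywhere, and $\tilde f=1$ otherwise.

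One checks that $\hat f=1+(\hat f_h-1)/(1+b\tau)$, where $\hat f_h$ solves (1.4) with $b=0$ and with $\tau$ replaced by $h^{2s}=\tau/(1+b\tau)$. The rescaling therefore acts on the deviation from the reference density. When $d=s=1$, $\hat f_h$ is the kernel estimate with a Laplace kernel reflected at the end points, and $\tilde f=\hat f$ always.

## 2. Estimation of global functionals

For $0<l<1$ and $L>0$, let $\mathcal F$ be the class of densities with $f\ge l$ and $\|f-1\|_s\le L$. The attainable gain is governed by the roughness measure

$$\Gamma_\tau(a)=\min_{\phi\in H^s}\{\|a-\phi\|^2+\tau\|\phi-G\phi\|_s^2\}.$$

Directly from the definition,

$$\frac{\tau}{1+\tau}v_G(a)\le\Gamma_\tau(a)\le v_G(a),\qquad \Gamma_\tau\le\Gamma_{\tau'}\le\frac{\tau'}{\tau}\Gamma_\tau\quad(\tau\le\tau'). \tag{2.1}$$

In particular $\Gamma_\tau(a)>0$ unless $a$ is constant. Our main result is the following.

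**THEOREM 2.1.** *There are positive constants $b,c_0,c,C,n_0$, depending only on $(d,s,l,L)$, such that the following hold with $\tau=c_0/n$.*

(i) *For all $n\ge n_0$, all $f\in\mathcal F$ and all $a\in L^2$,*

$$\Delta\{\alpha(\tilde F);F,a\}\ge c\,\Gamma_{1/n}(a). \tag{2.2}$$

*For the estimator $\langle a,\hat f\rangle$ this holds for every $n\ge1$.*

(ii) *For every $n$, every $a\in L^2$ and every estimator $S$, which may be designed for $a$, there is an $f\in\mathcal F$ with*

$$\Delta(S;F,a)\le C\,\Gamma_{1/n}(a). \tag{2.3}$$

(iii) *There are $L_0,C'>0$, depending only on $(d,s,l)$, such that for $L\le L_0$ one may take $b=1$ and $\tau=1/(nL^2)$, and replace the right sides of (2.2) and (2.3) by $(1-C'L)\Gamma_\tau(a)$ and $(1+C'L)\Gamma_{\pi^2\tau}(a)$ respectively.*

PROOF. Constants may change from line to line and never depend on $n$, $f$ or $a$. Put $\delta=d/(2s)<1$.

*Step 1: a product inequality.* We use the Gagliardo–Nirenberg inequalities on the cube (Nirenberg (1959)):

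$$\|\phi\|_\infty\le C\|\phi\|^{1-\delta}\|\phi\|_s^{\delta},\qquad \|D^\beta\phi\|_{L^{2s/j}}\le C\|\phi\|_\infty^{1-j/s}\|\phi\|_s^{j/s}\quad(|\beta|=j\le s). \tag{2.4}$$

For $|\gamma|=s$, Leibniz's formula writes $D^\gamma(u\phi)-uD^\gamma\phi$ as a linear combination of products $D^\beta u\,D^{\gamma-\beta}\phi$ with $j=|\beta|\ge1$. By Hölder's inequality and (2.4), each product has $L^2$ norm at most

$$C\|u\|_s\|\phi\|_\infty^{j/s}\|\phi\|_s^{1-j/s}\le C\|u\|_s\|\phi\|^{\vartheta}\|\phi\|_s^{1-\vartheta},\qquad\vartheta=(1-\delta)j/s>0.$$

Young's inequality gives, for every $\epsilon>0$,

$$\Big\{\sum_{|\gamma|=s}\|D^\gamma(u\phi)-uD^\gamma\phi\|^2\Big\}^{1/2}\le\|u\|_s(\epsilon|\phi|_s+C_\epsilon\|\phi\|). \tag{2.5}$$

In particular $\|u\phi\|_s\le C\|u\|_s\|\phi\|_s$. Also $\|f-1\|_\infty\le CL$ on $\mathcal F$. The constants in this step depend only on $d$, $s$ and $\epsilon$.

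*Step 2: the gain of $\hat f$.* Given $a$, let $\phi\in H^s$ solve $[\phi,\psi]=\langle a,\psi\rangle$ for all $\psi\in H^s$. Put $e=a-\phi$ and $\phi_0=\phi-F\phi$. Then $\langle a,\hat f\rangle=F_n\phi$ by (1.4), and

$$\langle e,\psi\rangle=\tau B(\phi,\psi)\quad(\psi\in H^s).$$

Taking $\psi=1$, $f$ and $f\phi_0$ in turn gives $Ge=0$, $Fe=\tau B(\phi,f)$ and $\operatorname{cov}_F(e,\phi)=\tau B(\phi,f\phi_0)$. The estimator $F_n\phi$ has variance $v_F(\phi)/n$ and bias $-Fe$. Hence its gain is exactly

$$\Delta=v_F(e)+2\tau B(\phi,f\phi_0)-n\tau^2B(\phi,f)^2. \tag{2.6}$$

The middle term has no definite sign in general. We control it by an inequality of Gårding type, and this is where the rescaling is used. Since $F\phi_0=0$, we have $\operatorname{cov}_G(\phi,f\phi_0)=v_F(\phi)$. Applying (2.5) to $u=f-1$ and $\phi_0$,

$$B(\phi,f\phi_0)\ge(\inf f)|\phi|_s^2-L|\phi|_s(\epsilon|\phi|_s+C_\epsilon\|\phi_0\|)+b\,v_F(\phi). \tag{2.7}$$

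Take $\epsilon=l/(4L)$ and use $\|\phi_0\|^2\le v_F(\phi)/l$. The right side is then at least $\frac l2|\phi|_s^2+(b-C_1)v_F(\phi)$ for a constant $C_1$. Since $v_F\ge l\,v_G$, any $b\ge\max(1,2C_1)$ gives

$$B(\phi,f\phi_0)\ge\tfrac l2B(\phi,\phi).$$

Moreover $v_F(e)\ge l\|e\|^2$, and $B(\phi,f)^2\le B(\phi,\phi)B(f,f)\le bL^2B(\phi,\phi)$. With $\tau=l/(2nbL^2)$, identity (2.6) yields

$$\Delta\ge\tfrac l2\{\|e\|^2+\tau B(\phi,\phi)\}\ge\tfrac l2\Gamma_\tau(a).$$

By (2.1) this proves (2.2) for $\hat f$, for every $n$.

For small $L$ take $b=1$ and $\epsilon=1$, and use $\inf f\ge1-CL$. Then (2.7) gives $B(\phi,f\phi_0)\ge(1-CL)B(\phi,\phi)$, and $v_F(e)\ge(1-CL)\|e\|^2$. With $\tau=1/(nL^2)$, (2.6) gives $\Delta\ge(1-2CL)\Gamma_\tau(a)$.

*Step 3: nonnegativity.* For $\tau\le1$ we have $\|\psi\|\le[\psi]$ and $\|\psi\|_s\le\tau^{-1/2}[\psi]$, so by (2.4)

$$\|\psi\|_\infty^2\le C\tau^{-\delta}[\psi]^2. \tag{2.8}$$

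Let $K_x$ represent evaluation at $x$ in the inner product $[\cdot,\cdot]$. By (2.8), each of $[K_x]^2$, $\|K_x\|^2$ and $\|K_x\|_\infty$ is at most $C\tau^{-\delta}$. Also $\hat f=n^{-1}\sum_iK_{X_i}$ and $\hat f(x)=F_nK_x$.

The mean $\bar f=E\hat f$ satisfies $[f-\bar f,\psi]=\tau B(f,\psi)$. Therefore $[f-\bar f]^2\le\tau B(f,f)$, and $\|f-\bar f\|_\infty^2\le C\tau^{1-\delta}\to0$. For large $n$, Bernstein's inequality now gives

$$P\{\hat f(x)<l/2\}\le\exp(-cn^{1-\delta})\quad\text{for every }x.$$

For every sample $\|\hat f\|_s\le Cn$, and $H^s$ embeds in the Hölder space of order $1/4$ because $s-d/2\ge1/2$. A union bound over a grid of mesh $cn^{-4}$ shows that the event $\mathcal E=\{\min\hat f<0\}$ satisfies

$$P(\mathcal E)\le Cn^{4d}\exp(-cn^{1-\delta}). \tag{2.9}$$

Replacing $\hat f$ by $\tilde f$ lowers the gain by at most $nP(\mathcal E)(Ga-Fa)^2\le nP(\mathcal E)L^2v_G(a)$. By (2.1) and (2.9) this is $o(1)\Gamma_\tau(a)$, uniformly in $f$ and $a$. This proves (i) and the first half of (iii).

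*Step 4: the bound for arbitrary estimators.* We may assume $Ga=0$, so that the minimum defining $\Gamma$ can be taken over $\phi$ with $G\phi=0$. Fix such a $\phi\ne0$ and put $f_t=e^{t\phi}/Ge^{t\phi}$. By Step 1,

$$\|f_t-1-t\phi\|_s\le Ct^2\|\phi\|_s^2\quad\text{when }|t|\,\|\phi\|_s\le1.$$

Hence $f_t\in\mathcal F$ for $|t|\le t_0=\eta/\|\phi\|_s$, where $\eta>0$ depends only on the class. For small $L$ we can take $\eta=L(1-CL)$.

We may assume that $S$ has finite MSE under these densities. Its bias $m(t)=E_tS-F_ta$ is then smooth, and

$$m'(t)=n\operatorname{cov}_t(S,F_n\phi)-\operatorname{cov}_{F_t}(a,\phi).$$

Since $\operatorname{var}_tS\ge2\operatorname{cov}_t(S,F_n\phi)-v_{F_t}(\phi)/n$, it follows that

$$\Delta(S;F_t,a)\le v_{F_t}(a-\phi)-nm(t)^2-2m'(t).$$

Average this against the density $w(t)=t_0^{-1}\cos^2\{\pi t/(2t_0)\}$ on $[-t_0,t_0]$. Integration by parts gives

$$-\int w(nm^2+2m')=\int(2w'm-nwm^2)\le\frac1n\int\frac{w'^2}{w}=\frac{\pi^2}{nt_0^2}.$$

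So for some $t$,

$$\Delta(S;F_t,a)\le(1+CL)\|a-\phi\|^2+\frac{\pi^2}{n\eta^2}\|\phi\|_s^2.$$

For $\phi=0$ this bound holds trivially at $f=1$. Minimizing over $\phi$ proves (ii) and the second half of (iii). □

Step 4 adapts the differential inequality of Hodges and Lehmann (1951) and the cosine prior of Levit (1980) and Bickel (1981). The point of the theorem is that one rule meets this bound, up to a constant, for all functionals together. It needs no derivatives of $a$ and no sign or nondegeneracy condition.

The theorem also settles the order of smoothing for a fixed $a$, which Wang left for further work in his setting. Over $\mathcal F$, the bandwidth $h\asymp n^{-1/(2s)}$ is right for every $a$. For nonconstant $a\in H^s$, such as a moment on the cube, $\Gamma_{1/n}(a)\asymp n^{-1}$ and the MSE falls by order $n^{-2}$. For $d=1$ and $a$ the indicator of $[0,x]$, $0<x<1$, approximation at scale $h$ gives $\Gamma_{1/n}(a)\asymp h$, and the MSE falls by order $n^{-1-1/(2s)}$.

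By (iii) and (2.1), the two bounds differ by a factor of at most $\pi^2+O(L)$ for small $L$, whatever $a$ is. The leading constant $1$ in (iii) cannot be raised, because $\Gamma_\tau(a)/v_G(a)\to1$ along increasingly oscillatory $a$, while the gain at $G$ is at most $v_G(a)$. If $l$ and $L$ are unknown, Steps 2 and 3 apply with $b=\log n$ and $\tau=1/(n\log^2n)$, at the cost of a factor $\log^2n$ in (2.2).

We next show that Wang's own smoothers improve all functionals once the centre is fixed and the bandwidth is random. Let $G$ be the standard normal law on $\mathbb R^d$. Let $\mathcal N(L)$ consist of the distributions with $dF/dG=e^V$ for an $L$-Lipschitz function $V$. It contains, for example, every location mixture of standard normals whose means lie in the ball of radius $L$. Put

$$\tau=\frac1{16nL^2e^{L^2}},\qquad\kappa=2\tau L^2.$$

With probability $\kappa$ set $t=\infty$, and otherwise draw $t$ from the exponential distribution with mean $\tau$. Let $\check F$ be the law, given the data, of

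$$e^{-t}X^*+(1-e^{-2t})^{1/2}\varepsilon,\qquad X^*\sim F_n,\quad\varepsilon\sim G.$$

This is (1.2) with a normal kernel, centre $0$, $b=1$ and $h^2=e^{2t}-1$.

**THEOREM 2.2.** *For all $n,d\ge1$, $L>0$, $F\in\mathcal N(L)$ and $a\in L^2(F)$,*

$$\Delta\{\alpha(\check F);F,a\}\ge\frac12\inf_\phi\big\{v_F(a-\phi)+\tau F|\nabla\phi|^2+\tau L^2v_F(\phi)\big\}\ge\frac{v_F(a)}{2+32ne^{L^2}}, \tag{2.10}$$

*where the infimum is over bounded smooth $\phi$.*

PROOF. First let $a$ be smooth with compact support. Let $P_t$ be the Ornstein–Uhlenbeck semigroup and $\phi=\tau^{-1}\int_0^\infty e^{-t/\tau}P_ta\,dt$. Then $\phi$ and its derivatives are bounded, $G\phi=Ga$, and

$$\alpha(\check F)=(1-\kappa)F_n\phi+\kappa G\phi.$$

The residual is $e=a-\phi=-\tau(\nabla^2\phi-x\cdot\nabla\phi)$, where $\nabla^2$ is the Laplacian. Integration by parts gives

$$F(e\psi)=\tau F(\nabla\phi\cdot\nabla\psi+\psi\,\nabla\phi\cdot\nabla V)$$

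for bounded $\psi$ with bounded gradient. Write $D=F|\nabla\phi|^2$ and $W=v_F(\phi)$. The choices $\psi=1$ and $\psi=\phi-F\phi$ yield

$$(Fe)^2\le\tau^2L^2D,\qquad2\operatorname{cov}_F(e,\phi)\ge\tau(D-L^2W).$$

The Gaussian concentration inequality $Ge^{\pm(V-GV)}\le e^{L^2/2}$ (Boucheron *et al.* (2013), Theorem 5.5) gives $\chi^2(G,F)\le Ge^VGe^{-V}\le e^{L^2}$. The bias is $\kappa(G\phi-F\phi)-Fe$, so its square is at most $2\kappa^2e^{L^2}W+2\tau^2L^2D$. The variance is at most $(1-\kappa)W/n$. Hence

$$\Delta\ge v_F(e)+\tau D(1-2n\tau L^2)+\tau L^2W(1-8n\tau L^2e^{L^2}),$$

and both brackets are at least $1/2$. This is the first inequality.

Write $\alpha(\check F)=F_n(Qa)$, where $Q$ is a Markov kernel. Since $\Delta\ge0$, we have $\|Qa\|_{L^2(F)}\le C\|a\|_{L^2(F)}$ for the functions considered so far. By positivity and density, $Q$ is bounded on all of $L^2(F)$. The infimum in (2.10) is the square of a seminorm dominated by $v_F^{1/2}$. Both sides are thus continuous in $a\in L^2(F)$, and the inequality extends. Dropping the gradient term bounds the infimum below by $v_F(a)\tau L^2/(1+\tau L^2)$, which gives the second inequality. □

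## 3. Global functionals without smoothness

We now ask what can be gained when nothing is assumed about derivatives. For each $k$, divide $[0,1)^d$ into $2^{kd}$ congruent half-open cubes, called cells. A *step function* is a function constant on the cells for some $k$. A class of densities is *rearrangement invariant* if it is closed under permutations of the cells, for every $k$.

**THEOREM 3.1.** *Let $\mathcal C$ be a rearrangement invariant class and $R=\sup_{F\in\mathcal C}\chi^2(G,F)\in(0,\infty]$. For every $n\ge1$,*

$$\inf_{\hat F}\ \sup_{F\in\mathcal C}\ \sup_{a:\,0<v_F(a)<\infty}\frac{E_F\{\alpha(\hat F)-\alpha(F)\}^2}{v_F(a)}=\frac1{n+1/R}, \tag{3.1}$$

*where the infimum is over all rules. It is attained by $(1-\kappa)F_n+\kappa G$ with $\kappa=1/(1+nR)$.*

PROOF. For $R=\infty$ the stated rule is $F_n$. For $R<\infty$, (1.3) bounds its MSE by

$$\{(1-\kappa)^2/n+\kappa^2R\}v_F(a)=v_F(a)/(n+1/R). \tag{3.2}$$

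For the converse, fix a rule $\hat F$, a density $f\in\mathcal C$ and a step function $a$ with $v=v_F(a)>0$. Put $\theta=Fa$ and $r=(Ga-\theta)^2/v$. Take $k$ so large that $a$ is constant on the cells.

Let $\sigma$ be a uniformly random permutation of the cells, $f^\sigma=f\circ\sigma^{-1}$ and $a^\sigma=a\circ\sigma^{-1}$. Then $f^\sigma\in\mathcal C$, and the pair $(f^\sigma,a^\sigma)$ has the same $\theta$ and $v$ as $(f,a)$. Generate the sample as $X_i=\sigma(Y_i)$, with the $Y_i$ drawn from $f$ independently of $\sigma$. We bound the averaged risk $E(\hat Fa^\sigma-\theta)^2$ from below as $k\to\infty$.

The loss is bounded, so a change of $o(1)$ in total variation changes the risk by $o(1)$. We may therefore replace $f$ by its cell averages, which converge to $f$ in $L^1$. Let $J_i$ be the cell containing $Y_i$. The $J_i$ are distinct with probability tending to one. Given any distinct values of the $J_i$, the sample is uniformly distributed over the $n$-tuples of points in distinct cells.

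Let $w_i$ be the mass that $\hat F$ gives to the cell containing $X_i$, and $w=\sum_iw_i$. Given distinct $J_i$ and the sample, $\sigma$ matches the remaining cells uniformly at random. The conditional mean of $\hat Fa^\sigma$ is therefore

$$\sum_iw_ia(J_i)+(1-w)Ga+o(1),$$

where the $o(1)$ is uniform. Up to $o(1)$ in total variation, the $J_i$ are independent of each other and of the weights, and each $a(J_i)$ has mean $\theta$ and variance $v$. By Jensen's inequality the averaged risk is at least

$$vE\Big\{\sum_iw_i^2+(1-w)^2r\Big\}-o(1)\ge v\min_w\{w^2/n+(1-w)^2r\}-o(1)=\frac{vr}{1+nr}-o(1).$$

The left side of (3.1) is thus at least $r/(1+nr)$. Step functions are dense in $L^2(F+G)$, and a small perturbation makes $v$ positive, so $r$ can be brought arbitrarily close to $\chi^2(G,F)$. Taking the supremum over $\mathcal C$ completes the proof. □

The optimal rule is the Dirichlet posterior mean of Ferguson (1973), and (3.2) is elementary. The content of the theorem is that no kernel, bandwidth selector or other rule does better: exactly $1/R$ observations can be saved. For the class $l\le f\le u$, with $0<l<1<u$, one finds $R=(u-1)(1-l)/(ul)$. Thus the knowledge that $1/2\le f\le2$ is worth exactly two observations at every sample size. For the class of all densities $R=\infty$ and nothing can be saved uniformly, so some restriction on the class is unavoidable.

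Wang's theorem concerns a fixed $F$ and large $n$. In that sense the class need not be known, and the saving can be any fixed number.

**THEOREM 3.2.** *For every $M>0$ there is a rule $\hat F$, depending only on $M$, for which the inequality*

$$E_F\{\alpha(\hat F)-\alpha(F)\}^2\le\frac{v_F(a)}{n+M} \tag{3.3}$$

*holds in both of the following cases:*

(i) *$\chi^2(G,F)=\int1/f-1$ is finite, $n\ge n_0(f)$, and $a$ is any element of $L^2(F)$;*

(ii) *$f$ is continuous almost everywhere, $a\in L^2(F)\cap L^1(G)$, $v_F(a)>0$, and $n\ge n_0(f,a)$.*

PROOF. Put $R=1/(M+1)$. List the step densities with rational values as $g_1,g_2,\dots$, inserting copies of the uniform density so that $g_j\le j$. Let $G_j$ be the corresponding distributions.

We first show that $\chi^2(G_j,F)\le R$ for some $j$. In case (i) the measure $dx/f$ is finite and $f\in L^2(dx/f)$. So $f$ is a limit in this space of nonnegative rational step functions, whose integrals tend to one, and it suffices to normalize them. In case (ii), rounding down the infima of $f$ over the cells gives rational step functions $g\le f$ with $Z=\int g\to1$. The divergence of $g/Z$ from $f$ is at most $1/Z-1$. Let $j^*$ be the least $j$ with $\chi^2(G_j,F)\le R$.

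List the rational step functions bounded by one in absolute value as $\phi_1,\phi_2,\dots$, and put

$$U_{jk}(F)=(G_j\phi_k-F\phi_k)^2-R\,v_F(\phi_k).$$

By approximation, $\chi^2(G_j,F)\le R$ if and only if $U_{jk}(F)\le0$ for all $k$. Let $\hat\jmath$ be the least $j\le n$ with $\max_{k\le n}U_{jk}(F_n)\le n^{-1/6}$, or $1$ if there is none. The rule is

$$\hat F=(1-\kappa)F_n+\kappa G_{\hat\jmath},\qquad\kappa=1/(1+nR).$$

Let $A_n$ be the event that $F_n\phi_k$ and $F_n\phi_k^2$ are within $n^{-1/5}$ of their means for all $k\le n$. On $A_n$,

$$|U_{jk}(F_n)-U_{jk}(F)|\le(4+3R)n^{-1/5}\quad(k\le n).$$

For large $n$, depending only on $f$, the index $j^*$ therefore passes the test on $A_n$. Each of the finitely many smaller indices fails it, since some $U_{jk}(F)$ is positive. So $\hat\jmath=j^*$ on $A_n$. By Hoeffding's inequality, for large $n$ and all $x$,

$$P(A_n^c\mid X_1=x)\le p_n=4n\exp(-cn^{3/5}).$$

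Put $\theta=Fa$. By convexity and $g_{\hat\jmath}\le n$, we always have $(\hat Fa-\theta)^2\le F_n(a-\theta)^2+n^2(G|a-\theta|)^2$. Use this on $A_n^c$, and use (3.2), with $G_{j^*}$ in place of $G$, on $A_n$. By symmetry of the sample,

$$E_F(\hat Fa-\theta)^2\le\frac{v_F(a)}{n+M+1}+p_n\{v_F(a)+n^2(G|a-\theta|)^2\}.$$

Since $n^4p_n\to0$, case (ii) follows. In case (i), $(G|a-\theta|)^2\le v_F(a)\int1/f$, so the threshold for $n$ does not depend on $a$. □

Selecting the first hypothesis that is not rejected is an idea of Cover (1973) and Dembo and Peres (1994). On the line, if $G$ has a positive continuous density, case (ii) covers every $F$ with an almost everywhere continuous density, whatever its support or tails. By Theorem 3.1 the threshold $n_0(f)$ cannot be uniform in $f$, and the usual caution about fixed-distribution asymptotics applies (Brown *et al.* (1997)).

## 4. Estimation of local functionals

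The rule $\tilde F$ of Theorem 2.1 needs no retuning for local quantities, such as the value of the density at a point. For a bounded linear functional $T$ on $H^s$ let

$$\Omega_n(T)=\sup\{(T\psi)^2:\ G\psi=0,\ \|\psi\|^2+n^{-1}\|\psi\|_s^2\le1\}.$$

This is a modulus of continuity in the sense of Donoho and Liu (1991). The next result is the analogue for $\tilde f$ of the spline theorem quoted in Section 1.

**THEOREM 4.1.** *There are $c,C,n_0>0$, depending only on $(d,s,l,L)$, such that for $n\ge n_0$ and every bounded linear functional $T$ on $H^s$,*

$$\frac{c\,\Omega_n(T)}n\le\inf_S\sup_{f\in\mathcal F}E(S-Tf)^2\le\sup_{f\in\mathcal F}E(T\tilde f-Tf)^2\le\frac{C\,\Omega_n(T)}n.$$

PROOF. Let $\phi$, with $G\phi=0$, represent $T$ in the inner product $[\cdot,\cdot]$ on the functions of mean zero. Then $[\phi]^2\asymp\Omega_n(T)$, and we may assume $\phi\ne0$. We have

$$T(\hat f-1)=F_n\phi,\qquad T(f-1)=F\phi+\tau B(\phi,f).$$

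So the MSE of $T\hat f$ is at most $\|f\|_\infty\|\phi\|^2/n+\tau^2B(\phi,\phi)B(f,f)\le C[\phi]^2/n$. On $\mathcal E$ the squared error of $T\tilde f$ is at most $[\phi]^2[f-1]^2\le C[\phi]^2$, and (2.9) gives the upper bound.

For a small constant $\eta$, the densities $1$ and $1+\eta n^{-1/2}\phi/[\phi]$ both lie in $\mathcal F$. The chi-squared divergence of the second from the first is at most $\eta^2/n$, and their values of $T$ differ by $\eta n^{-1/2}[\phi]$. Le Cam's two-point bound gives the first inequality. □

## 5. Density estimation

For evaluation at a point, (2.8) gives $\Omega_n\le Cn^{d/(2s)}$. By Theorem 4.1, $\tilde f$ therefore has mean integrated squared error (MISE) $O(n^{-1+d/(2s)})$ on $\mathcal F$. This is larger than the minimax order $n^{-2s/(2s+d)}$, but the loss cannot be avoided.

**THEOREM 5.1.** *Suppose a rule with density $f^\dagger$ has nonnegative gain for every $f\in\mathcal F$ and every bounded $a$. Then $E_G\|f^\dagger-1\|^2\ge c\,n^{-1+d/(2s)}$ for $n\ge n_0$, where $c,n_0>0$ depend only on $(d,s,l,L)$.*

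PROOF. Let $e_k$, $k\in\{0,1,\dots\}^d$, be the orthonormal cosine basis. For a small constant $\eta$, large $n$ and $0<|k|\le\eta n^{1/(2s)}$, the density $f_k=1+3n^{-1/2}e_k$ lies in $\mathcal F$. Under it, $e_k$ has mean $3n^{-1/2}$ and variance at most $2$.

Put $S_k=\langle f^\dagger,e_k\rangle$. A nonnegative gain at $f_k$ forces $E_{f_k}S_k\ge(3-\sqrt2)n^{-1/2}\ge n^{-1/2}$. By the Cauchy–Schwarz inequality,

$$(E_{f_k}S_k)^2\le(1+9/n)^nE_GS_k^2.$$

Thus $E_GS_k^2\ge e^{-9}/n$. Summing over $k$ and using Bessel's inequality proves the claim. □

The argument is the constrained risk inequality of Brown and Low (1996), and Bickel and Ritov (2003) found a related conflict for very large families of functionals. The theorem shows that, for large $n$, any density estimate with the minimax order of MISE on $\mathcal F$ is worse than the unsmoothed bootstrap for some functional and some density in the class.

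## 6. Conclusions

To benefit from smoothing the bootstrap, one need know neither the functional nor the distribution. Over a Sobolev class of densities bounded below, a single rescaled smoother improves every nonconstant linear functional by the largest possible order, and is rate optimal for local linear functionals as well. Over rearrangement invariant classes the best simultaneous saving is exactly $1/R$ observations.

Several questions remain open. The bounds in Theorem 2.1 match only up to a constant, and the order $s$ must be specified. Nonlinear functionals, including the quantile variance of Wang's Theorem 3.1, are not covered. For smooth $a$ the reduction in MSE is of order $n^{-2}$, so the practical benefit should be expected mainly for rough functionals or small samples.
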